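# The Witness Algorithm: A Short Proof of Correctness and Running Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a partially observable Markov decision process (POMDP) [Astrom, 1965], an agent collects reward while receiving only indirect evidence about its state. Its best expected reward over $t$ steps is a maximum of finitely many linear functions of its belief about that state [Smallwood and Sondik, 1973]. The witness algorithm [Littman, 1994] computes these functions from the ones for $t-1$ steps. Littman's main result is that it does so exactly, in time polynomial in the sizes of its input and of the smallest representations of the $Q$-functions (his Theorems 5 and 6).

This paper gives a simpler proof of that result, for the same algorithm and with the same exact count of linear programs. Arbitrary ties are allowed. The only outside result we use is that linear programming takes polynomial time.

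### 1.1 A small example

A prize lies behind one of two doors. With one step left, the agent opens a door, and the two choices have payoff vectors $(1,0)$ and $(0,1)$. With two steps left, suppose it first waits and observes a fair coin. Ignoring the discount, waiting is worth $\max(b[1],b[2])$ at belief $b$, so two vectors represent its value.

At $b=(\frac12,\frac12)$, letting the coin pick the door is also optimal, yet its vector $(\frac12,\frac12)$ is unnecessary. The main difficulty in analyzing the witness algorithm is to show that it never collects such vectors.

The unnecessary vector touches the value function at a single point. We will see that each vector the algorithm collects touches the value function along an arc. In any representation, some one vector must account for infinitely many points of that arc, and this forces the two vectors to be equal.

### 1.2 Notation

The model has finite nonempty sets of states $\mathcal S=\{1,\dots,n\}$, actions $\mathcal A$ and observations $\mathcal O$, and a discount factor $0<\gamma\le 1$. Action $a$ in state $s$ earns $R[s,a]$ and leads to $s'$ with probability $T[s,a,s']$. The agent then sees $o$ with probability $O[s',a,o]$. A *belief state* $b$ is a probability vector over $\mathcal S$.

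There is one $0$-step *policy tree*, and its value vector is zero. A $t$-step policy tree $p$ consists of a root action $a$ and a $(t-1)$-step subtree $p_o$ for each observation $o$. Its value vector is

$$v(p)=R[\cdot,a]+\gamma\sum_o g_o(p_o),\qquad\text{where}\quad g_o(q)[s]=\sum_{s'}T[s,a,s']\,O[s',a,o]\,v(q)[s']. \tag{1}$$

The action $a$ in $g_o$ will always be clear from context. In Littman's notation, $g_o(q)$ is $\mathbf{back}(\mathbf{value}(q),a,o)$.

A finite nonempty set $\mathcal X$ of trees *represents* the function $b\mapsto\max_{p\in\mathcal X}b\cdot v(p)$ on belief states. A vector *occurs in* $\mathcal X$ if it equals $v(p)$ for some $p\in\mathcal X$. The optimal value function $V_t$ is the function represented by the set of all $t$-step trees.

### 1.3 Objective

A pass of value iteration receives the model and a set $\mathcal V_{t-1}$ of $(t-1)$-step trees representing $V_{t-1}$. It must return a smallest representation of $V_t$. A tree is stored as its action, its value vector and pointers to its subtrees.

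For running times, we take the numbers in the model and in the input vectors to be rationals of at most $L$ bits each. We use the following theorem [Khachiyan, 1979; Schrijver, 1986]: if a linear program with rational data has an optimum, then an optimal point can be found in time polynomial in the program's binary length.

## 2 The gap of a policy tree

Fix an action $a$. Its $Q$-function is

$$Q_t^a(b)=b\cdot R[\cdot,a]+\gamma\sum_o\Pr(o|a,b)\,V_{t-1}(b'), \tag{2}$$

where $b'$ is the belief state after taking $a$ and seeing $o$. Terms with $\Pr(o|a,b)=0$ are read as zero.

Bayes' rule says $\Pr(o|a,b)\,b'[s']=O[s',a,o]\sum_sT[s,a,s']\,b[s]$. Hence $\Pr(o|a,b)\,b'\cdot v(q)=b\cdot g_o(q)$ for every $(t-1)$-step tree $q$. The $o$th term of the sum in Equation 2 is therefore the largest value of $b\cdot g_o(q)$, and this value is attained in $\mathcal V_{t-1}$. Subtracting $b\cdot v(p)$, as given by Equation 1, yields the *gap* of any $t$-step tree $p$ with root $a$:

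$$Q_t^a(b)-b\cdot v(p)=\gamma\sum_o\ \max_{q\in\mathcal V_{t-1}} b\cdot\big(g_o(q)-g_o(p_o)\big). \tag{3}$$

Every term on the right is nonnegative, and the gap is zero exactly when each $p_o$ maximizes $b\cdot g_o$. In particular, the trees with root $a$ represent $Q_t^a$, and $V_t=\max_aQ_t^a$. We write $\mathcal Q_t^a$ for any representation of $Q_t^a$ of minimum size.

## 3 The witness algorithm

This section states the algorithm and proves the two theorems about it.

### 3.1 Witness loop

One can represent $Q_t^a$ by generating every combination of subtrees and discarding the unnecessary ones [Monahan, 1982], but there are $|\mathcal V_{t-1}|^{|\mathcal O|}$ combinations. The witness algorithm instead grows a set $\mathcal U$ of trees with root $a$, one tree at a time. It looks for improvements to each $p\in\mathcal U$ inside

$$\mathbf{region}(p,\mathcal U)=\{\text{belief states } b: b\cdot v(p)\ge b\cdot v(\tilde p)\text{ for all }\tilde p\in\mathcal U\}.$$

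```
besttree(b, a) := {
    foreach o in 𝒪
        p_o := a tree q in 𝒱_{t-1} whose list
               (b·g_o(q), g_o(q)[1], ..., g_o(q)[n])
               is lexicographically largest
    return the tree with root a and subtrees p_o
}

witness(a) := {
    𝒰 := { besttree([1,0,...,0], a) }
    while (some triple (p,o,q) in 𝒰 × 𝒪 × 𝒱_{t-1} is unmarked) {
        find b in region(p,𝒰) maximizing b·(g_o(q) − g_o(p_o))
        if (the maximum is positive) add besttree(b, a) to 𝒰
        else mark (p,o,q)
    }
    return 𝒰
}

𝒱_t := purge( ⋃_a witness(a) )
```

Table 1: One pass of value iteration with the witness algorithm.

Table 1 gives the algorithm. Triples start out unmarked and may be taken in any order. The routine `purge` removes unnecessary trees and is treated in Section 4.2.

By Equation 3, `besttree(b, a)` has zero gap at $b$. The region of each tree in $\mathcal U$ thus contains the belief state at which the tree was built. So each maximization is a linear program over a nonempty bounded set, and it has an optimum.

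### 3.2 Identifying a witness

Let $\hat Q$ be the function represented by $\mathcal U$. A *witness* is a belief state $b$ with $Q_t^a(b)>\hat Q(b)$.

**Theorem 1** *(Witness theorem): Let $\mathcal U$ be a nonempty set of $t$-step trees with root $a$. Then $\hat Q\ne Q_t^a$ if and only if there are $p\in\mathcal U$, $o\in\mathcal O$, $q\in\mathcal V_{t-1}$ and $b\in\mathbf{region}(p,\mathcal U)$ with*

$$b\cdot g_o(q)>b\cdot g_o(p_o).$$

*Every such $b$ is a witness.*

**Proof:** Every belief state lies in some region. For $b\in\mathbf{region}(p,\mathcal U)$, the left side of Equation 3 is $Q_t^a(b)-\hat Q(b)$. The right side is positive if the displayed inequality holds for some $o$ and $q$, and is zero otherwise. □

### 3.3 Touching along an arc

For a belief state $b$ and $\varepsilon>0$, define the belief state

$$b_\varepsilon=\frac{b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)}{1+\varepsilon+\dots+\varepsilon^n}.$$

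For any vector $\alpha$, the numerator of $b_\varepsilon\cdot\alpha$ is the polynomial

$$b\cdot\alpha+\alpha[1]\,\varepsilon+\dots+\alpha[n]\,\varepsilon^n. \tag{4}$$

**Lemma 1** *(Arc lemma): If $b_\varepsilon\cdot\alpha=f(b_\varepsilon)$ for all sufficiently small $\varepsilon>0$, then $\alpha$ occurs in every representation of $f$.*

**Proof:** A representation is finite, so one of its vectors, $\beta$, attains $f(b_\varepsilon)$ for infinitely many of these $\varepsilon$. The polynomials (4) for $\alpha$ and $\beta$ then agree at infinitely many points. They have the same coefficients, so $\alpha=\beta$. □

**Lemma 2** *(No wasted trees): The vector of `besttree(b, a)` occurs in $\mathcal Q_t^a$.*

**Proof:** The list that `besttree` forms for $q$ is the coefficient list of (4) with $\alpha=g_o(q)$. For all small $\varepsilon>0$, finitely many polynomials are ranked in the lexicographic order of their coefficient lists, since the lowest nonzero term of a difference determines its sign. Hence each chosen $p_o$ maximizes $b_\varepsilon\cdot g_o$ for all small $\varepsilon$. By Equation 3, the tree has zero gap at these $b_\varepsilon$, and Lemma 1 applies. □

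The algorithm never computes $b_\varepsilon$, so we do not need to know how small $\varepsilon$ must be.

### 3.4 Analysis of running time

**Theorem 2** *(Running time of witness): The call `witness(a)` returns a minimum-size representation of $Q_t^a$ after solving exactly*

$$|\mathcal Q_t^a|\,|\mathcal O|\,|\mathcal V_{t-1}|+|\mathcal Q_t^a|-1$$

*linear programs. The whole pass returns a minimum-size representation of $V_t$ in time polynomial in $|\mathcal S|$, $|\mathcal A|$, $|\mathcal O|$, $|\mathcal V_{t-1}|$, $\sum_a|\mathcal Q_t^a|$ and the precision $L$.*

When the precision is polynomial in the other quantities, this is Littman's bound (see Section 4.3).

**Proof:** Each tree added by the loop has zero gap at a witness, where all earlier trees have positive gap. The vectors of the trees in $\mathcal U$ are therefore distinct. By Lemma 2 they all occur in $\mathcal Q_t^a$, so $|\mathcal U|\le|\mathcal Q_t^a|$ throughout. Every iteration adds a tree or marks a triple, so the loop ends.

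When a triple is marked, the inequality of Theorem 1 fails for it throughout its region. This remains true afterwards, because regions only shrink as $\mathcal U$ grows. By Theorem 1, the final $\mathcal U$ represents $Q_t^a$, and so $|\mathcal U|=|\mathcal Q_t^a|$. The loop has then marked $|\mathcal Q_t^a||\mathcal O||\mathcal V_{t-1}|$ triples and added $|\mathcal Q_t^a|-1$ trees, with one linear program for each.

The union of the returned sets represents $\max_aQ_t^a=V_t$. By Lemma 3 below, `purge` reduces it to minimum size with at most one further linear program per tree.

Each linear program in the pass has at most $n+1$ variables and $\sum_a|\mathcal Q_t^a|+n+1$ constraints. By Equation 1, each entry of a vector $g_o(q)$ or $v(p)$ is a sum of at most $n|\mathcal O|+1$ products of at most four input numbers. All coefficients thus have polynomial length, and each program is solved in polynomial time. The remaining work is to evaluate Equation 1 and to make one call to `besttree` per tree, which compares $|\mathcal O||\mathcal V_{t-1}|$ lists. This also takes polynomial time. □

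## 4 Odds and ends

This section compares the proof with earlier ones, supplies `purge`, and records our conventions.

### 4.1 Comparison to earlier proofs

Equation 3 rearranges the sum-of-maxima formula of Smallwood and Sondik [1973]. Our proof of Theorem 1 is a condensed form of the subtree-exchange argument of Littman [1994] and Kaelbling *et al.* [1998]. Charging each linear program to a tree or a triple is also Littman's idea.

The simplification lies in the bound $|\mathcal U|\le|\mathcal Q_t^a|$, on which the running time rests. Littman [1994] reaches it in four steps.

1. A sufficiently short move toward a corner of belief space keeps the tied best vectors ahead of all others (his Lemma 2).
2. By induction over $n$ such moves, the lexicographically largest tied vector is the sole winner somewhere (his Theorem 8).
3. Breaking ties separately for each observation produces the lexicographically largest optimal tree (sketched in his Section 7.5.2).
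4. A representation with no extraneous tree has minimum size (referred to matroid theory in his Section 6.1).

Lemmas 1 and 2 replace all four. They never produce a sole winner or order whole trees. They need only that the tree is optimal along the arc, ties permitted, and Equation 3 checks this one observation at a time.

The shortest earlier analysis of a comparable bound that we know concerns a different algorithm, incremental pruning [Zhang and Liu, 1996; Cassandra *et al.*, 1997]. It uses two facts about sums of sets of vectors: pruning can be interleaved with summing, and a pruned sum is at least as large as each pruned summand. In addition, Cassandra *et al.* cite Littman *et al.* [1995] for the characterization of minimum representations and for the analysis of lexicographic tie-breaking. The present proof needs neither of the two facts and neither of the cited results. Related output-sensitive algorithms intersect regions [Feng and Zilberstein, 2004] or walk the edges of a Minkowski sum [Fukuda, 2004]. Their analyses do not bound the witness algorithm.

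The arc itself is an old device. Perturbation by $(\varepsilon,\dots,\varepsilon^n)$ and its equivalence to lexicographic comparison come from the treatment of degeneracy in the simplex method [Charnes, 1952; Dantzig *et al.*, 1955]. Littman motivates his corner moves by a similar picture. The idea that a lexicographically chosen gradient depends only on the function, and adds over sums, is part of the theory of lexicographic derivatives [Nesterov, 2005].

### 4.2 Eliminating extraneous policy trees

The routine `purge` is Littman's variant of the method of Monahan [1982]. It visits each tree $p$ of a set $\mathcal X$ once. If $p$ is the only tree left, it is kept. Otherwise the routine maximizes $\delta$ over numbers $\delta$ and belief states $b$, subject to

$$b\cdot v(p)\ge\delta+b\cdot v(\tilde p)\qquad\text{for every }\tilde p\ne p\text{ still in }\mathcal X.$$

It deletes $p$ if the optimum is at most zero.

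**Lemma 3** *(Purging): If $\mathcal X$ represents $f$, then `purge` returns a minimum-size representation of $f$.*

**Proof:** A tree is deleted only if, at every belief state, some other remaining tree does at least as well. So the survivors represent $f$. Each survivor strictly beats all other survivors at some $b$, and hence at $b_\varepsilon$ for all small $\varepsilon$. The survivors' vectors are therefore distinct, and by Lemma 1 they occur in every representation of $f$. □

If no tree can be removed from a representation, `purge` leaves it unchanged, so it has minimum size. Our $|\mathcal Q_t^a|$ is thus the same as Littman's count of non-extraneous trees.

### 4.3 Conventions

Two details of the original pseudocode must be read as intended. Its initial set $\mathcal V_0$ stands for the single $0$-step tree. Its purging program must omit the comparison of $p$ with itself, which would force $\delta\le0$.

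Littman states his precision assumption for the model. If time is counted in bit operations, the assumption must cover the input vectors too, whatever algorithm is used. With one state, one action, one observation, reward $1$ and $\gamma=\frac12$, every set in Theorem 2 has size one, yet the output $2-2^{1-t}$ takes on the order of $t$ bits.

For value iteration started at $\mathcal V_0$, the precision $L$ is polynomial in $t$ and the length of the model. To see this, let $D$ be the product of the model's denominators. Induction on Equation 1 shows that each entry of a $k$-step vector is an integer multiple of $D^{-3k}$ with magnitude at most $k\max_{s,a}|R[s,a]|$.

## 5 Contributions

This paper reproved the witness theorem and the running-time bound for the witness algorithm, including the exact count of linear programs and the minimality of the output. The algorithm and the theorems are Littman's, and the perturbation is classical. Our contribution is the shorter route between them. The gap equation shows that each collected tree is optimal along an arc, and the pigeonhole principle then places its vector in every representation.
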